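# Stopping with general expectation constraints: how many points suffice for almost every payoff?

Claude

*Autonomous unpublished manuscript*

We study optimal stopping of a Feller process under a family of expectation constraints whose costs are locally Lipschitz in time, uniformly over the family. Suppose first that the process hits nearby points quickly, at a Hölder rate, as one-dimensional diffusions in natural scale do. Then for almost every bounded continuous payoff, in the sense of prevalence, optimal rules stop at only finitely many states in each compact range of times and interior states. For Brownian motion (β = 2) and isotropic β-stable processes in $\mathbb R^d$, and almost every payoff of Hölder class $a<\beta$, the least Hausdorff dimension of a set carrying all optimal laws is $\max\{d-\beta+a,0\}$. In contrast, for real Brownian motion, a binding second moment constraint and a bounded payoff with bounded continuous derivative, optimal laws have no atoms.

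## Introduction

Let $Y$ be a Markov process in $\mathbb R^d$, let $f$ be bounded and continuous, and let $(A^i)$ be a family of nondecreasing cost processes. This article concerns the problem

$$\text{maximize } E[f(Y_\tau)]\quad\text{subject to } E[A^i_\tau]\le 1\text{ for all } i. \tag{0.1}$$

For a one-dimensional diffusion and the single constraint $E[\tau]\le T$, Ankirchner, Kazi-Tani, Klein and Kruse [2] proved that laws of $Y_\tau$ with three atoms are enough. In their setting the attainable laws are described by two moment conditions. That description is lost for higher moments of $\tau$, for processes with jumps, and in higher dimensions. The conclusion can be lost too: for real Brownian motion, a binding constraint $E[\tau^2]\le T$ and a payoff with bounded continuous derivative, the optimal law has no atom at all (Theorem 5.1).

We show that optimal laws nevertheless live on very small sets for *almost every* payoff, and we determine how small. We assume that $Y$ is Feller and that the costs are locally Lipschitz in time, uniformly in $i$. Deadlines are allowed, but nothing is claimed about paths stopped exactly at a deadline.

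* Suppose that $Y$ reaches a state at distance $r$ in truncated mean time $O(r^\gamma)$. For almost every payoff that is continuous, or Hölder of order $a<\gamma$, locally finitely many points suffice (Theorem 1.4).
* Let $Y$ be isotropic $\beta$-stable in $\mathbb R^d$. For almost every payoff of class $C^a$, $0\le a<\beta$, one set of dimension $(d-\beta+a)^+$ suffices for all constraints. No set of smaller dimension does, even if only the constraints $E[\tau]\le T$ are considered (Theorem 1.5).
* For every Feller process, adding a Gaussian field of roughness $H$ to the payoff makes the stopping region for a constant running cost meet the path in a set of dimension at most $H$ (Theorem 1.7).

The upper bounds come from raising the payoff slightly on one small cube. This hardly changes the law of a rough random payoff. If the cube meets the stopping region, however, then either the neighbouring stopping points disappear, or the cube takes up a definite share of the compensator of the value process. A crossing inequality limits the number of cubes of the second kind.

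Expectation constraints go back to Kennedy [19]. Dynamic programming for them is developed in [3, 6], and time-consistent solutions are studied in [12]. Henderson, Hobson and Zeng [17] reduce law-invariant problems for diffusions to randomized threshold rules. De Angelis [13] shows that kinks of the payoff can create spikes in finite horizon stopping regions.

The results closest to ours concern one-dimensional majorants of random functions. The concave majorant of Brownian motion minus a parabola has a discrete set of vertices (Groeneboom [15], see also [4]). Lipschitz minorants of Lévy processes are treated in [1]. For integrated fractional Brownian motion, the dimension of the contact set was conjectured in [26, 28]. Sinai [28] settled the Brownian case, Handa [16] the lower bound and Molchan [21] the general case. Record sets are treated in [8]. We know of no earlier proof of such a formula for the obstacle problem in higher dimensions or for nonlocal generators. Our case $d=2$, $\beta=1$ gives the exponent predicted by Persson's theory of elastic contact [23].

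Several ideas are borrowed. Raising one weight at a time is the device behind the isolation lemma [22, 7]. Bounding a contact probability through a telescoping sum is in the spirit of [21]. Integrating over the running cost is familiar from index representations [14]. Finite support for prevalent payoffs has a precedent in ergodic optimization [11].

Section 1 gives the setting and the main results, and Section 2 the crossing inequality. Section 3 treats processes that hit points, Section 4 stable processes, and Section 5 differentiable payoffs.

## 1. Sets that suffice

Let $J\subseteq\mathbb R^d$ be locally compact, and let $|\cdot|$ be the maximum norm. Let $(Y,P^x)$ be a Hunt process on $J$ with infinite lifetime. Thus $Y$ is càdlàg, strong Markov and quasi-left-continuous. We assume the Feller property in the form $P_tC_b(J)\subseteq C_b(J)$. Examples are Lévy processes and the diffusions of [2] (see [24, V.50]).

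The stopping times in (0.1) are almost surely finite. They may use independent randomization at time $0$. For $f\in C_b(J)$ we write $\omega=\sup f-\inf f$.

**Assumption (A).** The processes $A^i$ are adapted, nondecreasing and $[0,\infty]$-valued, with $A^i_0=0$. There is a finite set $\Theta\subset(0,\infty)$ such that every compact interval $\Delta\subset[0,\infty)\setminus\Theta$ admits a constant $M$ with

$$A^i_t\le A^i_s+M(t-s)\qquad\text{for all } i\text{ and all } s\le t\text{ in }\Delta .$$

The family may be infinite. We call the constraints *uniform* if $\Theta=\emptyset$ and $M$ does not depend on $\Delta$. Assumption (A) covers $E[\tau^p]\le T$ for $p\ge1$, and bounded path-dependent running costs. With $\Theta=\{t_0\}$ it covers $P[\tau>t_0]\le p$ and $\tau\le t_0$.

Optimal stopping times exist, for example, if all $A^i$ are continuous and one of them is deterministic and unbounded. This follows from the compactness of randomized stopping times [5, 20].

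A Borel set $Z$ *suffices* for $f$ if, for all initial states and all constraints satisfying (A), every optimal $\tau$ has $Y_\tau\in Z$ almost surely on $\{\tau\notin\Theta\}$.

To find such a set, let $L>0$ and define

$$V(x)=\sup_{E^x[\sigma]<\infty}E^x[f(Y_\sigma)-L\sigma],\qquad S_L(f)=\{V=f\},\qquad \sigma_L=\inf\{t\ge0:Y_t\in S_L(f)\}.$$

The sets $S_L(f)$ increase with $L$, and $S_\infty(f)$ denotes their union. In terms of the value function $v$ of [2], we have $x\in S_L(f)$ exactly when $v(T,x)\le f(x)+LT$ for all $T$.

For $\delta=2^{-n}$, let $V_n$ be the value when $\sigma$ is restricted to multiples of $\delta$. Let $\sigma_L^n$ be the first multiple of $\delta$ at which $V_n(Y)=f(Y)$. The following standard facts are proved in the appendix.

**Lemma 1.1.**

(a) *$V_n$ is lower semicontinuous, $f\le V_n\le\sup f$, $V_n\uparrow V$, and $V_n=\max\{f,P_\delta V_n-L\delta\}$. In particular, $S_L(f)$ is closed.*

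(b) *$V(Y_t)-Lt$ is a right-continuous supermartingale.*

(c) *The times $\sigma_L^n$ and $\sigma_L$ have mean at most $\omega/L$, and they attain $V_n$ and $V$ respectively.*

(d) *If $E^x[\sigma^n_L]\to E^x[\sigma_L]$, then $(\sigma_L^n,Y_{\sigma_L^n})\to(\sigma_L,Y_{\sigma_L})$ in $P^x$-probability.*

**Proposition 1.2.** *Assume (A). For every compact interval $\Delta$ disjoint from $\Theta$ there is an $L$ such that every optimal $\tau$ satisfies $Y_\tau\in S_L(f)$ almost surely on $\{\tau\in\Delta\}$. For uniform constraints, $L$ does not depend on $\Delta$. In particular, $S_\infty(f)$ suffices for $f$.*

*Proof.* Choose $\eta>0$ such that $\Delta+[0,\eta]$ avoids $\Theta$, with $\eta=1$ in the uniform case. Let $M$ be the constant for this interval, and take $L>\omega(M+1/\eta)$. For $x\notin S_L(f)$, Lemma 1.1(c) gives

$$E^x[f(Y_{\sigma_L\wedge\eta})]-f(x)>L\,E^x[\sigma_L]-\omega P^x[\sigma_L>\eta]\ge\omega M\,E^x[\sigma_L\wedge\eta].$$

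Suppose that $\{\tau\in\Delta,\ Y_\tau\notin S_L(f)\}$ has positive probability. On this event, continue after $\tau$ until $Y$ enters $S_L(f)$ or time $\eta$ has passed. Call the new time $\tau'$, and put $e=E[\tau'-\tau]$. Then

$$E[f(Y_{\tau'})]>E[f(Y_\tau)]+\omega Me,\qquad E[A^i_{\tau'}]\le1+Me .$$

Use $\tau'$ with probability $1/(1+Me)$, and stop at time $0$ otherwise. This restores all constraints and lowers the payoff by at most $\omega Me$. Hence $\tau$ is not optimal. $\square$

We now specify the spaces of payoffs. Put $C^0=C_b(J)$. For $0<a\le1$, let $C^a$ be the Banach space of bounded $a$-Hölder functions. For $J=\mathbb R^d$ and $1<a<2$, let it consist of the bounded functions whose gradient lies in $C^{a-1}$.

A property holds for *almost every* $f\in C^a$ if it holds on a Borel set $G$ for which some random element $g$ with tight law satisfies

$$\mathbf P[f_0+g\in G]=1\qquad\text{for every } f_0\in C^a .$$

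This is prevalence in the sense of [18]. It is preserved under countable intersections, and in finite dimensions it means Lebesgue almost everywhere. We reserve $\mathbf P$ and $\mathbf E$ for the randomness of the payoff.

Let $\tau_z$ be the first time at which $Y=z$.

**Assumption (B).** There are a relatively open set $I\subseteq J$ and $\gamma\in(0,1]$ such that, for every compact $K\subseteq I$,

$$E^x[\tau_z\wedge1]\le C_K|x-z|^\gamma,\qquad x,z\in K .$$

**Example 1.3.** A regular diffusion in natural scale satisfies (B) on the interior of $J$ with $\gamma=1$, whatever its speed measure. Indeed, fix an interior point $c<\min K$, and let $x<z$. The Green function formula shows that the mean exit time from $(c,z)$ is $O(z-x)$. So is the probability of leaving at $c$. The case $z<x$ is symmetric.

A symmetric $\beta$-stable process on $\mathbb R$ with $\beta>1$ satisfies (B) with $\gamma=\beta-1$. If $u$ is its $1$-resolvent density, then $E^x[1-e^{-\tau_z}]=1-u(z-x)/u(0)=O(|z-x|^{\beta-1})$; see [9, Chapter II].

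**Theorem 1.4.** *Assume (B), and let $0\le a<\gamma$. For almost every $f\in C^a$, the set $S_L(f)\cap K$ is finite for all $L>0$ and all compact $K\subseteq I$.*

*Consequently, under (A), optimal rules stop at only finitely many points of $K$ during any compact time interval that avoids $\Theta$. If $I=J$ is compact and the constraints are uniform, every optimal law is a finite weighted sum of Dirac measures.*

Composition with a scale function is an isometry between spaces of bounded continuous functions. So the case $a=0$ also holds for regular diffusions that are not in natural scale.

From now on, $\dim$ denotes Hausdorff dimension, and "stable" includes Brownian motion as the case $\beta=2$.

**Theorem 1.5.** *Let $Y$ be isotropic $\beta$-stable in $\mathbb R^d$, and let $0\le a<\beta$.*

(a) *For almost every $f\in C^a$,*
$$\dim S_L(f)=(d-\beta+a)^+\qquad\text{for all } L\in(0,\infty].$$
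*This is also the least dimension of a set that suffices for $f$.*

(b) *Let $f\in C^a$ and $y\in\mathbb R^d$ be arbitrary, and let $Z$ be a Borel set with $\dim Z<d-\beta+a$. For Lebesgue almost every $\lambda>0$ with $y\notin S_\lambda(f)$, we have*
$$P^y[Y_{\sigma_\lambda}\in Z]=0,$$
*and $\sigma_\lambda$ is the only optimal stopping time under the constraint $E^y[\tau]\le E^y[\sigma_\lambda]$. Moreover, $\dim S_L(f)\ge d-\beta+a$ for all $L>0$.*

For example, take Brownian motion in dimension $d\ge2$. For almost every continuous payoff, a set of dimension $d-2$ suffices. Sets of smaller dimension are polar, so no stopping time charges them after time $0$.

The upper bounds follow from a result on Gaussian payoffs. Fix a smooth function $b:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and vanishes outside $(-1,2)^d$. For a dyadic cube $Q=z+r[0,1]^d$ put

$$b_Q=b((\cdot-z)/r),\qquad 3Q=z+r(-1,2)^d .$$

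A centered Gaussian random element $g$ of $C_0(\mathbb R^d)$ is called *$H$-rough* if the Cameron–Martin norm of $b_Q$ is $O(r^{-H})$, uniformly over dyadic cubes in any bounded set.

**Lemma 1.6.** *For every $H>0$ there is an $H$-rough field whose law is tight in $C^a$ for all $a<\min\{H,2\}$. For $H<1$ one may take $\chi\cdot(B^H+\xi)$, where $B^H$ is a fractional Brownian field, $\xi$ is an independent standard normal variable, and $\chi$ is a positive Schwartz function.*

The proof is in the appendix.

**Theorem 1.7.** *Let $f=f_0+g$, where $f_0\in C_b(J)$ and $g$ is $H$-rough. Fix $y\in J$. With $\mathbf P$-probability one, the following hold for all $L>0$.*

(i) *$P^y$-almost surely, $S_L(f)\cap\{Y_s:s\le t\}$ has upper box dimension at most $H$ for every $t$.*

(ii) *Assume (B), and let $K\subseteq I$ be compact. If $H<\gamma$, then $S_L(f)\cap K$ is finite. Otherwise its upper box dimension is at most $H-\gamma$.*

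(iii) *If $Y$ is isotropic $\beta$-stable, then $\dim S_L(f)\le(d-\beta+H)^+$. Equality holds if $H\le\beta$ and $f\in C^a$ for all $a<H$.*

## 2. Raising the payoff on one cube

By monotonicity, upper bounds need only be proved for each fixed integer $L$. We also localize. Fix a dyadic cube $Q_0$ such that $Q_0\cap J$ is compact, and let $\mathcal Q_r$ be the family of its dyadic subcubes of side $r=2^{-m}$. Every compact subset of $J$ is covered by finitely many such cubes $Q_0$, which may be taken arbitrarily small.

Fix $\varepsilon>0$ and put

$$h=r^{H+2\varepsilon},\qquad f^Q=f+hb_Q .$$

Constants $c,C$ do not depend on $r$ or $Q$.

**Lemma 2.1.** *Let $f=f_0+g$ be as in Theorem 1.7, and let $p>0$. For all small $r$, all $Q\in\mathcal Q_r$ and all Borel functions $\Phi\ge0$ on $C_b(J)$,*

$$\mathbf E[\Phi(f^Q)]\le(1+r^\varepsilon)\,\mathbf E[\Phi(f)]+r^p\,\mathbf E[\Phi(f)^2]^{1/2}.$$

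*Proof.* By the Cameron–Martin theorem, the left side equals $\mathbf E[\Phi(f)\Lambda]$. Here $\Lambda=\exp(\xi-\frac12\operatorname{Var}\xi)$, and $\xi$ is centered normal with variance at most $Cr^{4\varepsilon}$. Thus $\mathbf E[\Lambda^4]\le C$ and $\mathbf P[\Lambda>1+r^\varepsilon]\le\exp(-cr^{-2\varepsilon})$. Apply Hölder's inequality on this event. $\square$

Write $V[f]$ to show the dependence on the payoff, and define

$$D_Q[f]=V[f]-V[f-hb_Q].$$

This function takes values in $[0,h]$. Since $D_Q[f^Q]=V[f^Q]-V[f]$, we have

$$\begin{aligned}
x\in S_L(f)\cap Q&\ \Longrightarrow\ D_Q[f^Q](x)=h\ \text{ and }\ x\in S_L(f^Q),\\
x\in S_L(f^Q)\setminus3Q&\ \Longrightarrow\ D_Q[f^Q](x)=0 .
\end{aligned}\tag{2.1}$$

In the first case, $f(x)+h\le V[f^Q](x)\le V[f](x)+h=f(x)+h$. In the second, $V[f^Q](x)=f(x)\le V[f](x)$.

Fix an integer $t\ge1$. Let $U_Q(f)$ be the supremum of all $k\ge0$ for which there are dyadic times $0\le s_1<t_1<s_2<\dots<t_{k-1}<s_k\le t$ with

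$$D_Q[f](Y_{s_j})>2h/3,\qquad D_Q[f](Y_{t_j})<h/3 .$$

Put $u_Q(f)=E^y[U_Q(f)]$. The map $f\mapsto V[f]$ is $1$-Lipschitz in the supremum norm. Hence $u_Q$ is lower semicontinuous, by Fatou's lemma.

The next estimate holds for every payoff, and its right side does not involve the number of cubes.

**Proposition 2.2.** *For every $f\in C_b(J)$,*

$$\sum_{Q\in\mathcal Q_r}u_Q(f)\le\frac{3^{d+1}(\omega+Lt+h)}{h}.$$

*Proof.* We first work on the grid of mesh $\delta=2^{-n}$. Let $V_n=V_n[f]$ and

$$\ell_n=V_n-P_\delta V_n+L\delta=(f-P_\delta V_n+L\delta)^+ .$$

This function vanishes outside $\{V_n=f\}$. Summing a telescoping series gives, for every multiple $t$ of $\delta$,

$$\sum_{0\le j\delta<t}P_{j\delta}\ell_n=V_n-P_tV_n+Lt\le\omega+Lt. \tag{2.2}$$

Put $D_{Q,n}=V_n[f]-V_n[f-hb_Q]\ge0$. We claim that

$$D_{Q,n}\le P_\delta D_{Q,n}+1_{3Q}\,\ell_n,\qquad \sum_QD_{Q,n}\le3^dh. \tag{2.3}$$

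The Bellman equation gives $D_{Q,n}\le P_\delta D_{Q,n}+\ell_n$. If $x\notin3Q$ and $\ell_n(x)>0$, then $V_n(x)=f(x)\le V_n[f-hb_Q](x)$, so $D_{Q,n}(x)=0$. This proves the first inequality.

For the second, apply the rule $\sigma^n_L$ that is optimal for $f$ to the payoff $f-hb_Q$. This gives $D_{Q,n}(x)\le hP^x[Y_{\sigma_L^n}\in3Q]$. Each point lies in at most $3^d$ of the cubes $3Q$, and (2.3) follows.

Define $U_{Q,n}$ like $U_Q(f)$, using $D_{Q,n}$ and grid times. Consider the periods that begin when $D_{Q,n}(Y)$ exceeds $2h/3$ and end when it next falls below $h/3$, or at time $t$. Let $G$ be the sum of the increments of $D_{Q,n}(Y)$ over these periods. Pathwise,

$$G\le-\tfrac h3U_{Q,n}+D_{Q,n}(Y_t).$$

Whether a step belongs to a period is known at the start of that step. So (2.3) gives $E^y[G]\ge-\sum_{j\delta<t}P_{j\delta}(1_{3Q}\ell_n)(y)$. Summing over $Q$ and using (2.2) and (2.3), we obtain

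$$\tfrac h3\sum_QE^y[U_{Q,n}]\le3^d(\omega+Lt)+3^dh .$$

Finally, $D_{Q,n}\to D_Q[f]$ pointwise, so $U_Q(f)\le\liminf_nU_{Q,n}$. Fatou's lemma completes the proof. $\square$

*Proof of Theorem 1.7(i).* By Fernique's theorem, $\omega$ is square integrable. Apply Lemma 2.1 to $\Phi=u_Q$ with $p=d$, and use Proposition 2.2. This yields

$$\mathbf E\sum_{Q\in\mathcal Q_r}u_Q(f^Q)\le C/h. \tag{2.4}$$

If $Y$ visits $S_L(f)\cap Q$ before time $t$, then $U_Q(f^Q)\ge1$, by (2.1) and the right-continuity in Lemma 1.1(b). Markov's inequality and the Borel–Cantelli lemma now show that, $\mathbf P$-almost surely, for all small dyadic $r$,

$$\sum_{Q\in\mathcal Q_r}P^y[\,Y\text{ visits }S_L(f)\cap Q\text{ before time } t\,]\le\sum_{Q\in\mathcal Q_r}u_Q(f^Q)\le r^{-H-3\varepsilon}. \tag{2.5}$$

The same argument under $P^y$ shows that eventually at most $r^{-H-4\varepsilon}$ of the sets $S_L(f)\cap Q$ are visited. The path up to time $t$ is relatively compact in $J$. Letting $\varepsilon\downarrow0$ along a sequence gives the claim. $\square$

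## 3. Processes that hit points

Assume (B), and let $Q_0\cap J\subseteq I$. Fix $\kappa\in(0,1)$. To the scale $r=2^{-m}$ we attach the larger scale $R=2^{-\lfloor\kappa m\rfloor}$.

Let $Z\subseteq J$ be closed. A cube $Q\in\mathcal Q_r$ is *occupied* if it meets $Z$. It is *isolated* if it is occupied and every point of $Z\cap Q_0$ within distance $R$ of $Q$ lies in $3Q$. Let $N_r$ be the number of occupied cubes. A cube of $\mathcal Q_R$ that contains an isolated cube contains at most $3^d$ occupied cubes of side $r$. Hence

$$\#\{Q\in\mathcal Q_r:Q\text{ is isolated}\}\le3^dN_R. \tag{3.1}$$

We use these notions for $Z=S_L(f)$ and for

$$Z_M(f)=\{x\in J:\ f(z)\le f(x)+M|z-x|^\gamma\text{ for all }z\in J\}.$$

In both cases, the payoffs for which $Z$ meets a given compact set form a closed subset of $C_b(J)$. So all events below are Borel.

*Proof of Theorem 1.7(ii) for $H<\gamma$.* Let $x\in S_L(f)$. Testing with $\sigma=\tau_z\wedge1$ gives

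$$f(z)-f(x)\le(L+\omega)\,E^x[\tau_z\wedge1].$$

Apply (B) on a compact neighbourhood of $K$, and use the boundedness of $f$ outside it. This shows that $S_L(f)\cap K\subseteq Z_M(f)$ for some integer $M$. It therefore remains to prove that $Z_M(f)\cap Q_0$ is almost surely finite for each fixed $M$.

Choose $\kappa$ and $\varepsilon$ with $H+2\varepsilon<\kappa\gamma$. Let $x\in Z_M(f)\cap Q$. Since $b_Q$ is maximal at $x$, also $x\in Z_M(f^Q)$. If $x'\in Z_M(f^Q)\setminus3Q$, then

$$f(x')\le f(x)+M|x-x'|^\gamma,\qquad f(x)+h\le f(x')+M|x-x'|^\gamma .$$

Thus $h\le2M|x-x'|^\gamma$, which forces $|x-x'|>2R$ when $r$ is small. So a cube that is occupied for $f$ is isolated for $f^Q$. Lemma 2.1 gives

$$\mathbf P[Q\text{ is occupied}]\le(1+r^\varepsilon)\,\mathbf P[Q\text{ is isolated}]+r^{d+1}, \tag{3.2}$$

where both events now refer to $Z_M(f)$.

By (3.1) and (3.2), $\mathbf E[N_r]\le C\,\mathbf E[N_R]+C$. Hence the number

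$$\theta=\limsup_{r\to0}\frac{\log(1+\mathbf E[N_r])}{\log(1/r)}\in[0,d] \tag{3.3}$$

satisfies $\theta\le\kappa\theta$, and so $\theta=0$.

By (3.2) again, the expected number of cubes that are occupied but not isolated is at most $r^\varepsilon\mathbf E[N_r]+Cr$. This is summable over dyadic $r$. Almost surely, then, all occupied cubes are isolated once $r$ is small.

Suppose that $x,x'\in Z_M(f)\cap Q_0$ satisfy $2r\le|x-x'|<4r\le R$. Then a cube containing $x$ is occupied but not isolated. So the distances between distinct points of $Z_M(f)\cap Q_0$ are bounded below, and this set is finite. $\square$

*Proof of Theorem 1.7(ii) for $H\ge\gamma$.* Now let $Z=S_L(f)$. Take $Q_0$ so small that $E^x[\tau_z\wedge1]\le1/4$ for all $x,z\in Q_0\cap J$. Define $u_Q$ with $t=1$ and an initial state $y\in Q_0\cap J$.

Suppose that $x\in S_L(f)\cap Q$ and that $Q$ is not isolated for $f^Q$. By (2.1) there is $x'\in Q_0\cap J$ with

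$$|x-x'|\le2R,\qquad D_Q[f^Q](x)=h,\qquad D_Q[f^Q](x')=0 .$$

Follow $Y$ from $y$ to $x$, and then through $k$ round trips between $x$ and $x'$. Truncate the duration of each passage at $1$. By the strong Markov property, the sum of the truncated durations has mean at most $1/4+CkR^\gamma$. For $k=\lfloor1/(4CR^\gamma)\rfloor$, all passages are therefore completed before time $1$ with probability at least $1/2$. In that event $U_Q(f^Q)\ge k+1$. Hence $u_Q(f^Q)\ge cR^{-\gamma}$.

We have shown that

$$1_{\{Q\text{ occupied for }f\}}\le1_{\{Q\text{ isolated for }f^Q\}}+CR^\gamma u_Q(f^Q).$$

Sum over $Q$, and use Lemma 2.1, (3.1) and (2.4):

$$\mathbf E[N_r]\le C\,\mathbf E[N_R]+C+CR^\gamma/h .$$

With $\theta$ as in (3.3), this gives $\theta\le\max\{\kappa\theta,\ H+2\varepsilon-\kappa\gamma\}$. Thus $\theta\le H+2\varepsilon-\kappa\gamma$. Letting $\varepsilon\downarrow0$ and $\kappa\uparrow1$ yields $\theta\le H-\gamma$. Markov's inequality and the Borel–Cantelli lemma turn this into the almost sure bound. $\square$

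*Proof of Theorem 1.4.* Choose $H\in(a,\gamma)$, and take $g$ from Lemma 1.6. Consider the payoffs for which, for all integers $M$ and all $Q_0$, every sufficiently small cube occupied by $Z_M(f)$ is isolated. They form a Borel set. We have shown that this set contains $f_0+g$ almost surely for every $f_0$, and that its members have the asserted finiteness property. Proposition 1.2 gives the remaining statements. $\square$

**Remark 3.1.** The third point of [2] is almost always needed. Let $Y$ be real Brownian motion, let $S_\infty(f)$ be countable, and impose $E[\tau]\le T$. If the value is below $\sup f$, concavity in $T$ forces $E[\tau]=T$ at an optimum. By Wald's identities, $Y_\tau$ then has mean $y$ and variance $T$. Only countably many laws on $S_\infty(f)$ have mean $y$ and at most two atoms. So such laws can be optimal for only countably many of these budgets.

**Remark 3.2.** Let $H\in(0,1)$. In a bounded interval, the contact points of the concave majorant of $B^H(x)-x^2$ have bounded supporting slopes. They therefore lie in some $Z_M(\chi\cdot(B^H+\xi))$ with $\gamma=1$, if $\chi=1$ on a larger interval. Hence the majorant has locally finitely many vertices. For $H=1/2$ this is contained in [15].

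## 4. Brownian motion and stable processes

Let $Y$ be isotropic $\beta$-stable. Its transition density is symmetric, continuous and positive. It satisfies

$$p_t(x,z)\le C\min\{t^{-d/\beta},|x-z|^{-d}\},\qquad p_t(x,z)\ge ct^{-d/\beta}\ \text{ if }|x-z|\le t^{1/\beta}. \tag{4.1}$$

*Proof of the upper bound in Theorem 1.7(iii).* If $d<\beta$, then $d=1$, and the bound follows from part (ii) and Example 1.3.

Let $d\ge\beta$. Fix a payoff for which (2.5) holds with $t=2$, for all $Q_0$ and all rational $\varepsilon>0$. Suppose that

$$d-\beta<q<s<\dim(S_L(f)\cap Q_0).$$

Frostman's lemma gives a nonzero measure $\nu$ on $S_L(f)\cap Q_0$ with $\nu(B(x,\rho))\le\rho^s$ for all balls. By (4.1), $\int_0^1p_t(x,z)\,dt\le C|x-z|^{-q}$. Splitting at distance $r$ shows that

$$\sup_x\int_Q|x-z|^{-q}\,\nu(dz)\le Cr^{s-q},\qquad Q\in\mathcal Q_r .$$

The same bound holds for a mollification $\varphi(z)\,dz$ of $\nu|_Q$. Choose $\varphi$ with support in the closed $\eta$-neighbourhood of $S_L(f)\cap Q$, where $\eta\le1$. Let $\zeta$ be the entry time of that neighbourhood. The strong Markov property gives

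$$c\,\nu(Q)\le E^y\int_{1/2}^1\varphi(Y_t)\,dt\le Cr^{s-q}\,P^y[\zeta\le1].$$

Let $\eta\downarrow0$. By quasi-left-continuity, $Y$ visits $S_L(f)\cap Q$ by time $1$ with probability at least $c\,\nu(Q)r^{q-s}$. Summing over $Q$ and comparing with (2.5) gives $s-q\le H$. Finally, let $q\downarrow d-\beta$ and let $s$ increase to the dimension. $\square$

For $d\ge2$, this argument also applies with $\beta=2$ to Feller diffusions with two-sided Gaussian heat kernel bounds.

For the lower bound, we average the optimal laws over the running cost and compare the average with $\ell_n$.

*Proof of Theorem 1.5(b).* Let $\tau$ satisfy $E^y[\tau]\le E^y[\sigma_\lambda]$. By Lemma 1.1, with running cost $\lambda$,

$$E^y[f(Y_\tau)]\le E^y[V(Y_\tau)]\le V(y)+\lambda E^y[\tau]\le E^y[f(Y_{\sigma_\lambda})].$$

Equality forces $Y_\tau\in S_\lambda(f)$. Then $\tau\ge\sigma_\lambda$, and so $\tau=\sigma_\lambda$. This proves optimality and uniqueness.

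For the remaining claims we may assume $d-\beta+a>0$. We show the running cost as a superscript, and we fix $L>0$.

*Step 1: averaging in discrete time.* Put $e_\lambda(x)=E^x[\sigma^n_\lambda]$ and $F_\lambda=\{V_n^\lambda=f\}$. By the symmetry of $p_\delta$, for every Borel set $B$ and every $k\ge0$,

$$\int P^z[\sigma_\lambda^n=k\delta,\ Y_{k\delta}\in B]\,dz=\int_{B\cap F_\lambda}P^x[Y_\delta,\dots,Y_{k\delta}\notin F_\lambda]\,dx .$$

Summing over $k$ gives a form of Kac's formula:

$$\int P^z[Y_{\sigma^n_\lambda}\in B]\,dz=\frac1\delta\int_{B\cap F_\lambda}(\delta+P_\delta e_\lambda)(x)\,dx .$$

The map $\lambda\mapsto V_n^\lambda(x)$ is convex, and $-e_\lambda(x)$ is a subgradient. Therefore

$$\psi_\lambda(x)=f(x)-P_\delta V^\lambda_n(x)+\lambda\delta$$

is concave and increasing in $\lambda$, with derivative $\delta+P_\delta e_\lambda(x)$ almost everywhere. Also $F_\lambda=\{\psi_\lambda\ge0\}$ and $\ell^L_n=\psi_L^+$. Integrating over $\lambda$ yields

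$$\int_0^L\!\!\int P^z[Y_{\sigma_\lambda^n}\in B]\,dz\,d\lambda\le\frac1\delta\int_B\ell_n^L(x)\,dx. \tag{4.2}$$

*Step 2: small balls.* Let $x\in S_L(f)$, let $t=2^{-j}\le1$, and let $\delta\le t/2$. Since $V^L_n(x)=f(x)$ and $V_n^L\ge f$, the identity in (2.2) gives

$$\sum_{0\le k\delta<t}P_{k\delta}\ell_n^L(x)\le f(x)-P_tf(x)+Lt\le Ct^{a/\beta}.$$

The last inequality uses symmetry, the bound $|f(x+z)+f(x-z)-2f(x)|\le C|z|^a$, and $a<\beta$.

Keep only the terms with $k\delta\ge t/2$, and apply the lower bound in (4.1). With $\rho=(t/2)^{1/\beta}$ we get

$$\frac1\delta\int_{B(x,\rho)}\ell_n^L(z)\,dz\le C\rho^{d-\beta+a}. \tag{4.3}$$

*Step 3: passing to continuous time.* The convex functions $\lambda\mapsto V_n^\lambda(y)$ converge to $V^\lambda(y)$. Their subgradients converge wherever the limit is differentiable. Hence $E^y[\sigma_\lambda^n]\to E^y[\sigma_\lambda]$ for all but countably many $\lambda$, and Lemma 1.1(d) applies to these $\lambda$.

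For a dyadic time $s>0$, define

$$\Pi(B)=\int_0^LP^y[\sigma_\lambda>s,\ Y_{\sigma_\lambda}\in B]\,d\lambda .$$

This measure is carried by $S_L(f)$. For large $n$, the Markov property at time $s$ gives

$$P^y[\sigma^n_\lambda>s,\ Y_{\sigma^n_\lambda}\in B]\le Cs^{-d/\beta}\int P^z[Y_{\sigma^n_\lambda}\in B]\,dz .$$

Take for $B$ an open ball centered in $S_L(f)$. The portmanteau theorem, Fatou's lemma, (4.2) and (4.3) give $\Pi(B(x,\rho))\le C_s\rho^{d-\beta+a}$ for all small $\rho$. By the mass distribution principle, $\Pi(Z)=0$.

Now let $s\downarrow0$ and $L\uparrow\infty$. Since $\sigma_\lambda>0$ when $y\notin S_\lambda(f)$, this proves the claim about $Z$.

If $S_L(f)\ne\mathbb R^d$, choose $y\notin S_L(f)$. For all $\lambda\le L$ we then have $y\notin S_\lambda(f)$ and $Y_{\sigma_\lambda}\in S_L(f)$. So $S_L(f)$ cannot have dimension below $d-\beta+a$. $\square$

Letting $a\uparrow H$ proves the equality in Theorem 1.7(iii).

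*Proof of Theorem 1.5(a).* Let $H>a$, and take $g$ from Lemma 1.6. The upper bound in Theorem 1.7(iii) was deduced from countably many Borel conditions on the payoff, namely the second inequality in (2.5) or the counting conditions of Section 3. These hold almost surely for $f_0+g$, whatever $f_0$ is. So $\dim S_L(f)\le(d-\beta+H)^+$ for all $L$, for almost every $f\in C^a$.

Intersect these prevalent sets along a sequence $H\downarrow a$. Part (b) gives the matching lower bound, and Proposition 1.2 shows that $S_\infty(f)$ suffices. Since $\dim S_\infty(f)<d$, there is a point $y\notin S_\infty(f)$. Part (b), applied at this point, shows that no set of smaller dimension suffices. $\square$

**Remark 4.1.** For $d=2$ and $\beta=1$, the function $V$ solves the obstacle problem $\min\{(-\Delta)^{1/2}V+L,\ V-f\}=0$. This models an elastic half-space pressed against a rigid surface of height $f$, and $S_L(f)$ is the contact set. For the fractional Brownian surfaces of Lemma 1.6, Theorem 1.7 gives it dimension $1+H$. This agrees with the contact area of order $r^{1-H}$ at resolution $r$ predicted in [23]. For $d=1$, $\beta=2$ and $1<H<2$, we obtain the exponent $H-1$ of [28, 21].

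**Remark 4.2.** For $a>0$, Theorem 1.5 concerns sets that serve all budgets at once. A single optimal law can have smaller dimension, as [2] shows. We also do not decide whether $S_L(f)$ is locally finite in the borderline case $d=1$, $a=\beta-1>0$.

## 5. Differentiable payoffs

The last result shows that "almost every" cannot be replaced by "every" in Theorem 1.4. It also shows that, for Brownian motion, individual optimal laws change character as the smoothness of the payoff passes $a=1$.

**Theorem 5.1.** *Let $Y$ be real Brownian motion started at $y$, and let $f$ be bounded with bounded continuous derivative. Impose $E[\tau^2]\le T$ with $T>0$, and suppose that the value is less than $\sup f$. Then, for every optimal $\tau$, the law of $Y_\tau$ has no atoms.*

*Proof.* The value is concave in $T$. By recurrence it tends to $\sup f$ as $T\to\infty$, so it has a supergradient $\lambda>0$ at $T$. An optimal $\tau$ therefore satisfies $E[\tau^2]=T$ and maximizes $E[f(Y_\tau)-\lambda\tau^2]$.

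For $t,x\in\mathbb R$ put

$$w(t,x)=\sup_{E^x[\sigma^2]<\infty} E^x[f(Y_\sigma)-f(x)-\lambda\sigma^2-2\lambda t\sigma].$$

This function is finite and nonnegative, convex and nonincreasing in $t$, and uniformly Lipschitz in $x$. So $\mathcal R=\{w=0\}$ is a barrier in the sense of Root [25]: it is closed, and it contains $(t',x)$ whenever it contains $(t,x)$ and $t'>t$. Let

$$\varrho_t=\inf\{s\ge0:(t+s,Y_s)\in\mathcal R\}.$$

The reward is continuous, bounded above and tends to $-\infty$ with time, and the value function is continuous. By the classical theory [27, Chapter 3], for $t\ge0$ the entry time $\varrho_t$ is the smallest maximizer in the definition of $w(t,x)$. In particular $\tau\ge\varrho_0$.

Let $\eta>0$. At time $\varrho_{-\eta}$ we have $w(\varrho_{-\eta}-\eta,Y_{\varrho_{-\eta}})=0$. By the strong Markov property, replacing $\tau$ with $\tau\wedge\varrho_{-\eta}$ increases $E[f(Y_\tau)-\lambda\tau^2]$ by at least $2\lambda\eta\,E[(\tau-\varrho_{-\eta})^+]$. Thus $\tau\le\varrho_{-\eta}$. Brownian motion returns to $Y_{\varrho_0}$ immediately after $\varrho_0$, so $\varrho_{-\eta}\downarrow\varrho_0$ as $\eta\downarrow0$. Therefore $\tau=\varrho_0$. Since $E[\tau^2]>0$, we have $(0,y)\notin\mathcal R$ and $\tau>0$.

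Suppose that $x_0$ is an atom, and let $t_0=\min\{t\ge0:(t,x_0)\in\mathcal R\}$. The event $\{\tau=t_0,\ Y_\tau=x_0\}$ is null. So there is a path with $Y_\tau=x_0$ and $\tau>t_0$. For this path, choose $t_0<t_1<t_2<\tau$ and put $x_2=Y_{t_2}$. Then $x_2\ne x_0$, and by symmetry we may assume $x_2>x_0$.

The path visits every level in $(x_0,x_2)$ between times $t_2$ and $\tau$. Hence $[0,t_2]\times(x_0,x_2)$ does not meet $\mathcal R$. Started from $x_0+\eta$, Brownian motion reaches the midpoint of $(x_0,x_2)$ before $x_0$ with probability proportional to $\eta$. It follows that $E^{x_0+\eta}[\varrho_{t_1}]\ge c\eta$ for small $\eta$. Using $\varrho_{t_1}$ as a competitor at time $t_0$ gives

$$w(t_0,x_0+\eta)\ge2\lambda(t_1-t_0)\,c\,\eta. \tag{5.1}$$

On the other hand, write $Y=x_0+\eta+W$, with $W$ a Brownian motion started at $0$. The time $\varrho=\varrho_{t_0}$ is at most the first time at which $W=-\eta$. So $W_\varrho\to0$ almost surely as $\eta\downarrow0$. Use the same stopping time of $W$ from the initial state $x_0$, where $w(t_0,x_0)=0$. This gives

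$$w(t_0,x_0+\eta)\le E\int_0^\eta\big(f'(x_0+u+W_\varrho)-f'(x_0+u)\big)\,du=o(\eta),$$

which contradicts (5.1). $\square$

## A. Proofs of the auxiliary lemmas

*Proof of Lemma 1.1.* (a) The values on a grid with finite horizon are given by backward induction, so they are continuous. They increase to $V_n$ as the horizon grows. This gives lower semicontinuity and the Bellman equation. Rounding a stopping time up to the grid shows that $V_n\uparrow V$.

(b) By (a), $P_tV\le V+Lt$ for dyadic $t$. Right-continuity of $Y$, lower semicontinuity of $V$ and Fatou's lemma extend this to all $t$. They also give $P_tV\to V$ as $t\downarrow0$. Hence $V+L+\|f\|_\infty$ is $1$-excessive. Excessive functions are almost surely right-continuous along the paths of a Hunt process [10, Theorem II.2.12].

(c) The process $V_n(Y_{k\delta})-Lk\delta$ is a martingale up to time $\sigma^n_L$. Optional stopping gives the claims about $\sigma_L^n$.

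Let $\zeta_n\le\sigma^n_L\wedge\sigma_L$ be the entry time of $\{V_n=f\}$ in continuous time. These closed sets decrease to $S_L(f)$, and $E^x[\zeta_n]\le\omega/L$. Quasi-left-continuity gives $\zeta_n\uparrow\sigma_L$ and $Y_{\zeta_n}\to Y_{\sigma_L}$. In particular $E^x[\sigma_L]\le\omega/L$. Moreover, almost surely either $\zeta_n=\sigma_L$ eventually or $Y$ is continuous at $\sigma_L$. Consequently, almost surely,

$$t_n\ge\zeta_n\ \text{ and }\ t_n\to\sigma_L\quad\Longrightarrow\quad Y_{t_n}\to Y_{\sigma_L}. \tag{A.1}$$

Let $\pi_n$ be $\sigma_L$ rounded up to the grid, and put $t_n=\sigma^n_L\wedge\pi_n$. Then $V_n(x)=E^x[V_n(Y_{t_n})-Lt_n]$, and $\zeta_n\le t_n\le\sigma_L+\delta$. Also

$$V_n(Y_{t_n})\le\max\{f(Y_{t_n}),V(Y_{\pi_n})\}\to f(Y_{\sigma_L})$$

by (A.1) and (b). Dominated convergence yields $V(x)\le E^x[f(Y_{\sigma_L})-L\sigma_L]$.

(d) Since $\sigma_L^n\ge\zeta_n\uparrow\sigma_L$, convergence of the means implies convergence in $L^1$. Apply (A.1) along almost surely convergent subsequences. $\square$

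*Proof of Lemma 1.6.* Let $G$ be the stationary Gaussian field with spectral density $(1+\|\cdot\|_2^2)^{-H-d/2}$. Its Cameron–Martin space is the Sobolev space of order $H+d/2$. For $a<\min\{H,2\}$, its $C^a$ norms on unit cubes have Gaussian tails, so almost surely they grow at most polynomially.

Put $g=\chi G$. Using a slightly larger Hölder exponent shows that $g$ lies almost surely in the closure of $C_c^\infty$ in $C^a$. This subspace is separable, so the law of $g$ is tight.

The Cameron–Martin norm of $b_Q$ for $g$ is at most a constant times the Sobolev norm of $b_Q/\chi$. For $Q$ in a bounded set, $b_Q/\chi$ is the rescaling by $r$ of a test function with fixed support and uniformly bounded derivatives of each order. Its Sobolev norm is therefore $O(r^{d/2-(H+d/2)})=O(r^{-H})$.

For $G=B^H+\xi$, the spectral representation bounds the Cameron–Martin norm of a test function $\varphi$ by a constant times $|\varphi(0)|+\|\varphi\|_{\dot H^{H+d/2}}$. The same argument applies. $\square$
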